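\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,hyperref}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{The optimal delay of single-read broadcasting in networks with faulty nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message has to reach every working computer in a complete network of $N$ computers. Each computer works independently with a fixed probability $0<p<1$, and a computer that has the message can make one call per time step. Grinshpon and Gurel-Gurevich showed that the optimal time is $(1+o(1))\log_{1+p}N$. How small can the error term be?

We answer this question for \emph{single-read} algorithms. In these, every call delivers the message, but a computer reads additional information from only one caller per step, whom it names in advance. We prove matching upper and lower bounds, showing that their optimal time is $\log_{1+p}N+\Theta(\log\log\log N)$. For algorithms with no such restriction, we prove that the probability of finishing by time $\log_{1+p}N+C$ tends to $0$ for every constant $C$.
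\end{abstract}

\section{Introduction and results}

Consider a complete network on $N$ nodes. One node, the \emph{source}, is active and holds a message. Every other node is \emph{active} independently with a fixed probability $0<p<1$. In each step, every informed node may call one node, and an active node that is called becomes informed. The caller is not told whether the call succeeded, but it may attach a \emph{note} of any length to the call. Let $T$ be the time at which all active nodes are informed, and put
$$L=\frac{\log N}{\log(1+p)} \ .$$
Grinshpon and Gurel-Gurevich \cite{GG} proved that $T\ge L-\omega(1)$ with high probability for every algorithm. Their \emph{improved cyclic algorithm} achieves $T=L+o(\log N)$. It makes random calls until a constant fraction of the nodes is informed, and then runs a second phase of at least $\sqrt{\log N}$ steps to reach the rest. We ask how small the \emph{delay} $T-L$ can be.

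Call an algorithm \emph{single-read} if in each step every node names one node in advance, and reads a note only if it comes from that node. Any number of other nodes may call it in the same step. These calls deliver the message, and the node notices that it has been called, but it learns nothing else from them. All three algorithms studied in \cite{GG} can be run in this way.

One might expect a delay of order $\log\log N$. Somewhere in the network there are about $\log N$ consecutive inactive nodes, and it takes $\log\log N$ steps to share information among that many nodes. First, we show that the delay can be exponentially smaller.

\begin{thm}\label{upper}
There is a single-read algorithm for which, with high probability,
$$T\le L+C\log\log\log N \ ,$$
where $C$ depends only on $p$. Its notes have $(\log\log N)^{O(1)}$ bits.
\end{thm}

We call it the \emph{repair algorithm}. It also starts with random calls. The network is then cut into short segments, and almost every segment organizes itself into a single machine. In four rounds of signals, the working machines assign one of themselves to each segment that failed. The constant $C$ is very large, and we make no attempt to optimize it.

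Second, we prove that the triple logarithm is the correct order.

\begin{thm}\label{lower}
Fix $0<\epsilon<1$. For any single-read algorithm, with high probability, at least $N^{1-\epsilon}$ active nodes are still uninformed at time
$$L+(1-\epsilon)\log_2\log\log N \ .$$
\end{thm}

The delay remains of this order if each node may name a constant number of callers, and may also read a short summary of all the calls it receives (Remark \ref{more}).

Finally, we drop the restriction on reading. A node may now read all the notes sent to it, even if the whole network calls it at once. We show that the delay is still unbounded.

\begin{thm}\label{general}
For every $C$ and $\delta>0$ there is $c>0$ such that the following holds for all large $N$. For any algorithm, with probability at least $1-\delta$, at least $cN$ active nodes are still uninformed at time $L+C$. In particular, $\Pr(T\le L+C)\to0$.
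\end{thm}

It is easy to see that $\Pr(T\le L+C)$ is bounded away from $1$, since the first few calls of the source may fail. Theorem \ref{general} says that a lucky start does not help either. Its proof gives no useful rate, and we do not know whether unrestricted algorithms can have delay $o(\log\log\log N)$.

\section{Related Works}

Broadcasting by random calls without faults was analyzed by Frieze and Grimmett \cite{FG} and by Pittel \cite{Pittel}. Doerr and Fouz \cite{DF} reached time $\log_2N+O(\sqrt{\log N})$ in the fault-free network, using acknowledged calls. With faulty nodes, time $O(\log N)$ was obtained under various assumptions by Diks and Pelc \cite{DP} and by Doerr, Doerr, Moran and Moran \cite{DDMM}. Hoefler, Barak, Shiloh and Drezner \cite{HBSD} studied random calls followed by a deterministic correction phase. The closest work is \cite{GG}, which determines the leading term in our model. If nodes may also request the message, and may answer many requests at once, the problem is different and $\Theta(\log\log N)$ steps are optimal \cite{HM}.

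Our second phase solves a version of the problem of performing tasks with faulty processors \cite{DHW,FGe}. In that literature processors may crash during the execution. Our algorithm relies on the faults being fixed from the start.

Several of our tools are borrowed. Locating an item through its row and its column, recursively, is the method of Ngo, Porat and Rudra \cite{NPR} in group testing. Samplers, dispersers and the hybrid argument are standard \cite{Vadhan}, and the use of expanders to connect the surviving nodes follows Upfal \cite{Upfal}. The lower bounds track the influence of single inputs, as in \cite{CDR}, and fix a few inputs in order to reduce fan-in, as in \cite{CR}.

\section{Preliminaries}

Nodes know $N$, $p$ and their own addresses. As in \cite{GG}, the current time travels with the message. The \emph{status} of a node is whether it is active, and its \emph{state} consists of its status and everything it has learned. Algorithms may use random bits, which are independent of the statuses. For the lower bounds these bits may be shared by all nodes. We write $[K]=\{1,\dots,K\}$, and implied constants may depend on $p$.

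We use three standard inequalities.
\begin{itemize}
\item (Hoeffding \cite{Hoeffding}.) Sample $m$ elements without replacement from a set in which a fraction $\rho$ is marked. The fraction of marked elements in the sample is at least $\rho+\eta$ with probability at most $e^{-2\eta^2m}$, and the same bound holds for it being at most $\rho-\eta$.
\item (McDiarmid \cite{McD}.) If $H$ is a function of at most $N$ independent variables, and changing one of them changes $H$ by at most $\lambda$, then $\Pr(H\le\E H-a)\le e^{-2a^2/(\lambda^2N)}$.
\item (Harper \cite{Harper}.) If $X$ contains at most half of the vertices of a hypercube, then at least $|X|$ edges leave $X$.
\end{itemize}

\section{The Repair Protocol}

We first solve an idealized problem. For an integer $J\ge10$, put
$$M=2^J,\quad r=M^6,\quad K=r^2,\quad B=K^8,\quad P=K^9,\quad D=M\log_2B \ .$$
Note that $D=96MJ\le M^2$.

There are $2^D$ \emph{machines}, indexed by $\{0,1\}^D$. Each is \emph{live} or \emph{dead}, and each has $P$ \emph{ports}. In a round, every live machine may signal up to $P$ ports, belonging to any machines. It then learns which of its own ports were signalled, and nothing more. After the last round, every live machine may \emph{serve} one machine of its choice.

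\begin{prop}\label{repair}
There is a protocol with four rounds such that, whenever fewer than $2^{(5/4)^J}$ machines are dead, every dead machine is served.
\end{prop}

Here a machine has only $2^{O(J)}$ ports, while the number of faults is doubly exponential in $J$. We need three lemmas.

Suppose that every \emph{label} $a\in\{0,1\}^D$ is given a set $A_a\subseteq[K]$ of size $r$. Say that $a$ is \emph{biased} for a set $X\subseteq[K]$ if
$$\left|\frac{|X\cap A_a|}{r}-\frac{|X|}{K}\right|\ge\frac1{M^2} \ .$$

\begin{lemma}\label{sampler}
The sets $A_a$ can be chosen so that for every $X\subseteq[K]$, fewer than $K$ labels are biased for $X$.
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. For a fixed $X$, each label is biased with probability at most $2e^{-2r/M^4}=2e^{-2M^2}$. The probability that some $K$ labels are all biased is therefore at most $(2^D\cdot2e^{-2M^2})^K<2^{-K}$. Take a union bound over $X$.
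\end{proof}

Fix such sets. A \emph{board} of order $h$ is a copy of $[K]^h\times[K]^h$. A \emph{plane} is obtained by fixing all coordinates except one in each factor, and we identify it with $[K]\times[K]$. Every point lies in $h^2$ planes.

Given a subset $Y$ of the board, say that a plane $\Pi$ \emph{shows} the pair of labels $(a,b)$ if $a$ is biased for one of the $K$ sets $\{x:(x,y)\in Y\cap\Pi\}$, and $b$ is biased for one of the $K$ sets $\{y:(x,y)\in Y\cap\Pi\}$. By Lemma \ref{sampler}, a plane shows at most $K^4$ pairs. A plane that misses $Y$ shows none.

The next lemma says that if two patterns are erased from a board, then both can be recognized within a single plane.

\begin{lemma}\label{board}
Let $h\le M/2$. Suppose that $Y$ has density at least $3/4$ in the board, and density at most $1/8$ in each of $A_a^h\times[K]^h$ and $[K]^h\times A_b^h$. Then some plane shows $(a,b)$.
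\end{lemma}
\begin{proof}
Let $u$, $\alpha$ and $\beta$ be the uniform probability measures on $[K]$, $A_a$ and $A_b$, and write powers for product measures. Since $(\alpha^h\otimes\beta^h)(Y)\ge0$,
$$\big((u^h-\alpha^h)\otimes(u^h-\beta^h)\big)(Y)\ge\frac34-\frac18-\frac18=\frac12 \ .$$
Expand
$$u^h-\alpha^h=\sum_{k=1}^h u^{k-1}\otimes(u-\alpha)\otimes\alpha^{h-k} \ ,$$
and expand $u^h-\beta^h$ in the same way. This gives $h^2$ terms, each of which is a weighted average, over parallel planes $\Pi$, of $\big((u-\alpha)\otimes(u-\beta)\big)(Y\cap\Pi)$. Hence for some plane
$$\big((u-\alpha)\otimes(u-\beta)\big)(Y\cap\Pi)\ge\frac1{2h^2}\ge\frac2{M^2} \ .$$
As $\sum_y|u(y)-\beta(y)|\le2$, there is a $y$ for which $X=\{x:(x,y)\in Y\cap\Pi\}$ satisfies $|(u-\alpha)(X)|\ge M^{-2}$. So $a$ is biased for $X$. The argument for $b$ is symmetric.
\end{proof}

\begin{lemma}\label{disperser}
Let $U$ be a set of machines and let $R$ be a nonempty finite set. There are sets $\Gamma(y)\subseteq R$ for $y\in U$, each of size at most $11D$, such that the sets of any $|R|/D$ or more machines cover at least $7/8$ of $R$.
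\end{lemma}
\begin{proof}
Let each $\Gamma(y)$ consist of $11D$ independent uniform elements, and put $z=\lceil|R|/D\rceil$. The sets of $z$ given machines all miss a given subset of density more than $1/8$ with probability at most $(7/8)^{11Dz}<4^{-Dz}$. There are at most $2^{Dz}2^{|R|}\le4^{Dz}$ choices of the machines and the subset.
\end{proof}

We now describe the protocol. Define $h_0=4$, $h_{j+1}=\lfloor5h_j/4\rfloor$ and $e_j=r^{3h_j}$. By induction,
\begin{equation}\label{h}
3+(5/4)^j\le h_j\le4(5/4)^j \ .
\end{equation}
In particular, $h_j\le4\cdot2^j$ and $h_j\le M/2$ for $j\le J$.

\medskip\noindent\textbf{Units.}
Read the index of a machine as $M$ digits in base $B$. For $0\le j\le J$, split $[M]$ into consecutive intervals of length $2^j$. A \emph{unit} of level $j$ is a set of machines obtained by choosing one of these intervals, called the \emph{type} of the unit, and fixing all digits outside it. Every unit is a subcube of $\{0,1\}^D$, and we label it by its first machine. The only unit of level $J$ is the set of all machines.

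A unit $W$ of level $j+1$ is partitioned into units of level $j$ in two ways, one for each half of its type. We call these the \emph{rows} and the \emph{columns} of $W$. Each row meets each column in exactly one machine.

There are $2M-1$ types, and we give them distinct residues modulo $2M$. The \emph{staff} of a unit $U$ consists of the machines in $U$ whose digit sum is congruent to the residue of its type. Since $2M$ divides $B$, the staff has $|U|/(2M)$ members. Different units have disjoint staffs.

\medskip\noindent\textbf{Boards.}
Let $W$ be a unit of level $j+1$, and write $h=h_j$. Choose $K^{2h}$ members of its staff, call them \emph{gates}, and arrange them in a board of order $h$. Give each gate $K^5$ further members of the staff as its own \emph{helpers}. There is room for this, because
$$K^{2h}(K^5+1)\le2K^{8\cdot2^j+5}\le\frac{K^{16\cdot2^j}}{2M}=\frac{|W|}{2M} \ .$$
For a row $U$ of $W$ with label $a$, let $R_U=A_a^h\times[K]^h$. For a column $U$ with label $b$, let $R_U=[K]^h\times A_b^h$. In both cases $R_U$ is a set of $(rK)^h=e_j$ gates. Lemma \ref{disperser} gives sets $\Gamma_U(y)\subseteq R_U$ for $y\in U$.

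\medskip\noindent\textbf{Rounds.}
Each gate has one \emph{alarm port}, which many machines may signal. All other signals go to ports reserved for their sender.
\begin{enumerate}
\item Every live machine signals the other machines in its $M$ units of level $0$, and every live helper signals its gate. In particular, each live machine learns which of its neighbors in the cube $\{0,1\}^D$ are dead.
\item For every unit $U$ of level less than $J$, every live $y\in U$ that has a dead neighbor in $U$ signals the alarm ports of the gates in $\Gamma_U(y)$. A gate is now \emph{on} if it is live, all its helpers are live, and its alarm port was not signalled. Otherwise it is \emph{off}.
\item Every gate that is on signals all gates that share a plane with it. Let $Y$ be the set of gates of a board that are on. Each gate in $Y$ now knows $Y\cap\Pi$ for all planes $\Pi$ through it.
\item Every gate in $Y$ lists the pairs $(a,b)$ shown by these planes for which $a$ labels a row and $b$ labels a column of its unit. There are at most $h^2K^4\le K^5$ such pairs. For each of them, it orders a different helper to serve the machine at which that row and column meet. An order uses $D+1$ ports of the helper.
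\end{enumerate}
In addition, in each unit of level $0$, the $i$-th live member of the staff serves the $i$-th dead machine of the unit, if there is one.

Since the staffs are disjoint, no machine serves more than one machine. In the four rounds, the number of ports that a machine signals or needs is at most $MB+K^5$, $22MD$, $M^2K^2$ and $K^5(D+1)$, respectively. Each of these is at most $P$.

\begin{proof}[Proof of Proposition \ref{repair}]
We show by induction that if a unit of level $j$ contains fewer than $e_j$ dead machines, then all of them are served. This suffices, since $e_J\ge2^{(5/4)^J}$ by \eqref{h}. For $j=0$ the claim holds because the staff has $K^8/(2M)\ge2K^6=2e_0$ members.

Let $W$ be a unit of level $j+1$ with $x<e_{j+1}$ dead machines, and write $h=h_j$. Since $h\ge4$,
\begin{equation}\label{x}
x<r^{15h/4}\le r^{4h-1} \ .
\end{equation}
Let $v\in W$ be dead. If the row or the column of $v$ contains fewer than $e_j$ dead machines, then $v$ is served by the induction hypothesis. So assume that both contain at least $e_j$. We check the conditions of Lemma \ref{board} for the board of $W$.

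Let $U$ be the row or the column of $v$. It has $r^{16\cdot2^j}\ge r^{4h}$ machines, so by \eqref{x} at most half of them are dead. By Harper's inequality, at least $e_j$ edges of $U$ join a dead machine to a live one. Hence at least $e_j/D=|R_U|/D$ live machines of $U$ have a dead neighbor in $U$. By the choice of $\Gamma_U$, at least $7/8$ of the gates in $R_U$ are off.

On the other hand, at most $x$ gates are dead or have a dead helper. Every edge of $W$ lies in exactly one row or column, so there are at most $Dx$ pairs $(y,U)$ that send alarms to this board. By \eqref{x}, the number of gates that are off is at most
$$x+11D^2x\le12M^4r^{4h-1}\le\frac{r^{4h}}4=\frac{K^{2h}}4 \ .$$

By Lemma \ref{board}, some plane shows the labels of the row and the column of $v$. This plane contains a gate that is on, and that gate orders a live helper to serve $v$.
\end{proof}

\section{The Repair Algorithm}

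In the first phase of the algorithm, every informed node calls a uniformly random node in each step. We need a sharper estimate for this phase than the one in \cite{GG}. Put $\rho=p/10$.

\begin{lemma}\label{first}
If $\omega(N)\to\infty$, then after $\lceil L+\omega(N)\rceil$ steps, with high probability, at least $\rho N$ nodes other than the source are informed.
\end{lemma}
\begin{proof}
Condition on the set of active nodes. With high probability its size $n$ is at least $pN-N^{2/3}$. Suppose that $k$ nodes are informed, and let $X$ be the number of nodes that become informed in the next step. Then $X$ is a sum of $n-k$ negatively correlated indicators, each of mean $1-(1-1/N)^k\ge\frac kN(1-\frac kN)$. Thus $\E X\ge k(n-2k)/N$ and $\mathrm{Var}(X)\le\E X\le k$. By Chebyshev's inequality, with probability at least $1-k^{-1/3}$,
$$k+X\ge k\big(1+p-\gamma(k)\big),\qquad\text{where }\gamma(k)=\frac{2k}N+2k^{-1/3} \ .$$
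Call such a step good. If $k_0$ is a large constant and $k_0\le k\le pN/8$, then $\gamma(k)\le p/2$. So along a run of good steps in this range, $k$ grows geometrically. Hence the failure probabilities sum to $O(k_0^{-1/3})$, and the values $\gamma(k)$ sum to $O(1)$. With probability $1-O(k_0^{-1/3})$, the passage from $k_0$ to more than $pN/8$ informed nodes therefore takes at most $L+O(1)$ steps.

The expected time to reach $k_0$ informed nodes is at most $2k_0/p$. Apply Markov's inequality, and let $N\to\infty$ and then $k_0\to\infty$.
\end{proof}

The nodes informed in the first phase are called \emph{participants}. Only they make calls in the second phase. A \emph{segment} consists of $P^2$ consecutive nodes, divided into $P$ groups of $P$ nodes, which we call its ports. A segment is \emph{rich} if each of its ports contains at least $\rho P/2$ participants. We now turn segments into machines.

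Put $\theta=\rho/12$ and $d=\lceil2/\theta^2\rceil$. Fix permutations $\pi_1,\dots,\pi_d$ of $[P]$ such that for any $X,X'\subseteq[P]$ of size at least $\theta P$, some $\pi_i(X)$ meets $X'$. Such permutations exist, since random ones fail with probability at most $4^P(1-\theta)^{\theta Pd}<1$.

Place the ports of a segment at the vertices of a binary tree of diameter at most $2\log_2P$. Whenever two ports are equal or adjacent in the tree, join node $x$ of the first to the nodes $\pi_i(x)$ of the second. This defines a graph $G$ of bounded degree on the segment, with the following property.
\begin{itemize}
\item[$(*)$] Any two disjoint sets of at least $\theta P$ nodes, lying in one port or in two adjacent ports respectively, are joined by an edge.
\end{itemize}
Distances and balls will refer to the subgraph of $G$ induced on the participants. Put $R=3\log_2P$. A participant is \emph{central} if its ball of radius $R$ contains at least $\theta P$ nodes of every port. A segment is \emph{live} if it has a central node, and \emph{dead} otherwise. The \emph{crew} of a live segment is the ball of radius $R$ around its first central node.

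\begin{lemma}\label{rich}
Every rich segment is live.
\end{lemma}
\begin{proof}
Let $A$ be the set of participants in one port, so $|A|\ge6\theta P$. We claim that some ball of radius $\log_2P$ in $G[A]$ has at least $\theta P$ nodes. Suppose not. Pick a vertex of $G[A]$, let $B_i$ be its ball of radius $i$ in this graph, and take the least $i$ with $|B_{i+1}|\le2|B_i|$. Then $i\le\log_2P$, so $|B_i|<\theta P$. Keep $B_i$, delete $B_{i+1}$, and repeat in the remaining graph. The kept sets have total size at least $3\theta P$, and no edge joins two of them. They can be split into two groups, each of total size at least $\theta P$, which contradicts $(*)$.

By $(*)$, a set of at least $\theta P$ nodes in a port is adjacent to all but $\theta P$ nodes of each adjacent port, and hence to at least $5\theta P$ of its participants. So after its radius is increased by $2\log_2P$, the ball above contains at least $\theta P$ nodes of every port.
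\end{proof}

\begin{lemma}\label{simulate}
Let $2^D$ disjoint segments play the roles of the machines. A single-read algorithm can run the repair protocol on them, and call every node of every segment that is live or served, in $O(\log P)$ steps. Its notes have $O(P^2)$ bits.
\end{lemma}
\begin{proof}
Split $G$ into $O(1)$ matchings. A \emph{sweep} has one step for each matching. In that step every participant calls its partner and names it as the node to read. The note lists the participants of the segment that the caller knows of, and the ports that it knows to have been signalled in the current round. These are the only notes that are used.

After $4R+1$ sweeps, every participant $y$ knows its ball of radius $4R+1$. So it knows which nodes within distance $3R+1$ are central. By $(*)$, any two central nodes are within distance $2R+1$ of each other. If no central node is within distance $R$ of $y$, then $y$ is not in a crew. Otherwise $y$ knows all central nodes of its segment, and so it knows the crew. Thus each crew member knows its crew, and all other nodes know that they are not in one.

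To signal a port, a crew calls all $P$ nodes of that port. A round requires at most $P^2$ calls from a crew of at least $\theta P^2$ members, so it takes $\lceil1/\theta\rceil$ steps. No other calls are made during these steps. Every port of a live segment contains a member of the crew, who notices whether it has been called. After $2R$ more sweeps, the whole crew knows which of its ports were signalled. Dead segments have no crew, so they send no signals.

After the four rounds, each crew calls all nodes of its own segment and of the segment it serves, in $\lceil2/\theta\rceil$ steps.
\end{proof}

We can now prove Theorem \ref{upper}.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $E=\lceil\log N\rceil$, and let $J\ge10$ be minimal with $2^{(5/4)^J}\ge E$. Then $J=O(\log\log\log N)$, and both $D$ and $P$ are $(\log\log N)^{O(1)}$. A \emph{block} consists of $2^D$ consecutive segments, so it has $N^{o(1)}$ nodes. Cover the network by disjoint blocks, together with one more block, which may overlap them, for the leftover nodes.

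Run the first phase for $\lceil L+J\rceil$ steps. Then apply Lemma \ref{simulate} to the disjoint blocks in parallel, and afterwards to the last block. The total time is $L+O(J)$. By Proposition \ref{repair} and Lemma \ref{rich}, every node is called unless some block has $E$ segments that are not rich.

Condition on the number of participants other than the source. By Lemma \ref{first}, we may assume that it is at least $\rho N$. By symmetry, these participants form a uniformly random set of that size, and the source can only add to the counts below. If a block has $E$ segments that are not rich, then some $E$ of its ports contain fewer than $\rho EP/2$ participants in total. By Hoeffding's inequality and a union bound, the probability that this happens in some block is at most
$$N\big(2^DP\,e^{-\rho^2P/2}\big)^E\le Ne^{-2E}\le\frac1N$$
for large $N$, because $D\le M^2$ and $P=M^{108}$.
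\end{proof}

\section{Lower Bounds}

Fix the random bits of the algorithm. All estimates below are uniform in this choice. Let $m$ and $t$ be positive integers, to be chosen later, and put $t_0=\lfloor L\rfloor-m$. We call the $t$ steps after time $t_0$ the \emph{end game}. A node is \emph{old} if it is the source or has been called by time $t_0$, and \emph{fresh} otherwise.

An execution does not depend on the status of a node until that node is called. So each call informs a new node with probability at most $p$, and the expected number of informed nodes at time $s$ is at most $(1+p)^s$, as in \cite{GG}. The expected number of old nodes is therefore at most
$$1+\sum_{s<t_0}(1+p)^s\le\frac{N}{p(1+p)^m} \ .$$
By Markov's inequality,
\begin{equation}\label{old}
\Pr\Big(\text{more than }\frac N{16t}\text{ nodes are old}\Big)\le\frac{16t}{p(1+p)^m} \ .
\end{equation}

From now on, condition on a history up to time $t_0$ with at most $N/(16t)$ old nodes. The history includes the statuses of the old nodes. The fresh nodes are still active independently with probability $p$, and their statuses determine the end game. Let $H$ be the number of fresh nodes that are not called during the end game.

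\begin{lemma}\label{lipschitz}
Changing the statuses of $z$ fresh nodes, or the way in which $z$ nodes react to calls during the end game, changes $H$ by at most $3^tz$.
\end{lemma}
\begin{proof}
Compare the two executions. Mark the $z$ nodes, and in each step mark every node that is called by a marked node in either execution. By induction, an unmarked node has received the same calls, and has the same state, in both executions. The number of marked nodes at most triples in each step.
\end{proof}

\begin{lemma}\label{concentration}
If $\E H\ge N^{2/3}$ and $9^t\le N^{1/4}$, then with high probability at least $p\,\E H/4$ active nodes are uninformed at time $t_0+t$.
\end{lemma}
\begin{proof}
By Lemma \ref{lipschitz} and McDiarmid's inequality, $H\ge\E H/2$ with probability at least $1-\exp(-N^{1/12}/2)$. Given the execution, the $H$ nodes that were never called are active independently with probability $p$. Chebyshev's inequality completes the proof.
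\end{proof}

\begin{lemma}\label{local}
Fix the statuses of at most $N/(16t)$ fresh nodes, and leave the others random. Suppose that for at least $3N/4$ nodes $v$, the event that $v$ is called during the end game depends on at most $\Delta$ of the random statuses. Then $\E H\ge(1-p)^\Delta N/2$.
\end{lemma}
\begin{proof}
Consider the execution in which all nodes with a random status are inactive. At most $N/(8t)$ nodes are active, so at most $N/8$ nodes are called during the end game. At most $N/16$ nodes are old. Hence at least $N/2$ of the nodes $v$ in the statement are fresh and are not called in this execution. Each of them is also not called whenever the at most $\Delta$ nodes on which it depends are inactive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\ell=\log_2\log\log N$, $m=\lceil\epsilon\ell/4\rceil$ and $t=\lfloor(1-\epsilon/2)\ell\rfloor$. The bound in \eqref{old} tends to $0$, and $t_0+t\ge L+(1-\epsilon)\ell$ for large $N$.

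Let $s_i$ be the largest number of states that one node can have after $i$ steps of the end game, as the statuses of the fresh nodes vary. Then $s_0\le2$. The next state of a node is determined by its current state, the state of the node it names, and whether it is called. Its current state also determines which node it names. Hence
\begin{equation}\label{states}
s_{i+1}\le2s_i^2 \ ,
\end{equation}
and so $2s_i\le2^{2^{i+1}}$.

Write $u\to_i w$ if $u$ calls $w$ in step $i+1$ of the end game for some choice of the statuses. For each $u$ there are at most $s_i$ such nodes $w$. Define
$$S_0(w)=\{w\},\qquad S_{i+1}(w)=S_i(w)\cup\bigcup_{u\to_i w}S_i(u) \ .$$
By induction, the statuses in $S_i(w)$ determine the states of $w$ and the calls to $w$ during the first $i$ steps. Moreover,
$$\sum_w|S_{i+1}(w)|\le(1+s_i)\sum_w|S_i(w)| \ .$$
So the average of $|S_t(w)|$ is at most $\prod_{i<t}2s_i\le2^{2^{t+1}}$, and at least $3N/4$ nodes satisfy $|S_t(w)|\le\Delta$, where $\Delta=4\cdot2^{2^{t+1}}$.

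Since $2^t\le(\log\log N)^{1-\epsilon/2}$, we have $\Delta=(\log N)^{o(1)}$. Lemma \ref{local} gives $\E H\ge N^{1-o(1)}$, and Lemma \ref{concentration} gives the theorem.
\end{proof}

\begin{remark}\label{more}
The restriction on reading was used only in \eqref{states}, so it is needed only during the end game. Suppose instead that each node names $f$ nodes per step, and also learns $b\ge1$ bits that depend arbitrarily on its state and on all the calls it receives. Then $s_{i+1}\le2^bs_i^{f+1}$, so $\log_2(2s_i)\le(b+1)(f+1)^i$. For fixed $f\ge1$ and $b=(\log\log N)^{o(1)}$, the same proof gives Theorem \ref{lower} with $\log_{f+1}$ in place of $\log_2$.
\end{remark}

Without any restriction, a single node may have exponentially many states after two steps. We deal with this by dividing the nodes into three classes, according to how many nodes might call them.

\begin{proof}[Proof of Theorem \ref{general}]
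Choose a constant $m\ge C+1$ so large that, with $t=2m$, the bound in \eqref{old} is less than $\delta/2$. Then $t_0+t\ge L+C$. By Lemma \ref{concentration}, it is enough to show that $\E H=\Omega(N)$, uniformly over algorithms and over the histories on which we conditioned. Suppose instead that $\E H=o(N)$ along some sequence of algorithms and histories with $N\to\infty$.

We allow three operations: passing to a subsequence, fixing the statuses of fresh nodes, and making some nodes ignore the calls they receive in some step. Lemmas \ref{lipschitz} and \ref{local} continue to hold after these operations. We claim that for each $0\le i\le t$ we can arrange the following.
\begin{itemize}
\item At most $iN/(16t^2)$ statuses have been fixed, and still $\E H=o(N)$.
\item During the first $i$ steps of the end game, the states of each node depend on at most $\kappa_i$ random statuses, where $\kappa_i$ does not depend on $N$.
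\end{itemize}
For $i=0$ this holds with $\kappa_0=1$. Assume that it holds for some $i<t$, and write $\kappa=\kappa_i$ and $\eta=1/(16t^2\kappa)$.

Each node has at most $2^\kappa$ possible targets in step $i+1$. So if $d(w)$ is the number of possible callers of $w$ in this step, then $\sum_wd(w)\le2^\kappa N$. Pass to a subsequence along which
$$\mu_a=\lim\frac1N\sum_{w:\,d(w)=a}d(w)$$
exists for every integer $a$. Since $\sum_a\mu_a\le2^\kappa$, there is a constant $A$ with $\sum_{a>A}\mu_a<\eta$. Hence, if $A'=A'(N)$ tends to infinity slowly enough, then for large $N$
$$\sum_{w:\,A<d(w)\le A'}d(w)\le\eta N \ .$$

There are at most $2^\kappa N/A'=o(N)$ nodes with $d(w)>A'$. Make them ignore the calls of step $i+1$. By Lemma \ref{lipschitz}, we still have $\E H=o(N)$.

The nodes with $A<d(w)\le A'$ have at most $\eta N$ possible callers in total. The states of these callers depend on at most $\kappa\eta N=N/(16t^2)$ random statuses. Fix these statuses, choosing their values so that the conditional expectation of $H$ does not increase. The calls received in step $i+1$ by the nodes of this class are now constant.

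Every remaining node has at most $A$ possible callers. So the claim holds for $i+1$ with $\kappa_{i+1}=(A+1)\kappa$.

Finally, take $i=t$. In each step of the end game, each node has at most $2^{\kappa_t}$ possible targets. Thus at least $3N/4$ nodes have at most $4t2^{\kappa_t}$ possible callers during the whole end game. Whether such a node is called depends on at most $\Delta=4t\kappa_t2^{\kappa_t}$ random statuses. Since $\Delta$ is a constant, Lemma \ref{local} gives $\E H=\Omega(N)$, a contradiction.
\end{proof}

\end{document}
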